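# THE PARAMETERS FOR WHICH THE PARALLEL- AND CYCLIC-EXTRAGRADIENT ALGORITHMS CONVERGE STRONGLY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel- and cyclic-extragradient algorithms converge weakly to a common solution of a monotone Lipschitz variational inequality and $N$ fixed point problems for strict pseudo-contractions, provided one exists. We ask, for a fixed problem, which parameters make them converge in norm from every starting point. For constant or periodic admissible parameters the outcome is determined by a vector of ratios $w\in(0,\infty)^N$. Our main theorem is that, in separable Hilbert spaces, the sets of successful ratios are exactly the $G_\delta$ subsets of $(0,\infty)^N$. All of them occur for firmly nonexpansive data. For example, norm convergence can hold precisely when the step size is irrational. We also give a problem on which all constant and periodic admissible parameters succeed while a monotone convergent parameter sequence fails. If every pseudo-contraction is of gradient type, then either all admissible parameters succeed or none does.

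*2020 Mathematics Subject Classification:* 47J25, 47J20, 47H05, 47H09.

*Key words and phrases:* Strict pseudo-contraction, Variational inequality, Parallel-extragradient algorithm, Cyclic-extragradient algorithm, Strong convergence, $G_\delta$ set.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$. The mapping $A:C\to H$ is monotone and $k$-Lipschitz, where $k>0$, and

$$\Omega=\{u\in C:\langle Au,v-u\rangle\ge0\ \text{ for all } v\in C\}.$$

**Definition 1.1.** A mapping $B$ is *$c$-cocoercive*, where $c>0$, if
$$\langle Bx-By,x-y\rangle\ge c\|Bx-By\|^2$$
on its domain. It is *firmly nonexpansive* if this holds with $c=1$. For $0\le\kappa<1$, a mapping $S:C\to C$ is a *$\kappa$-strict pseudo-contraction* if $I-S$ is $(1-\kappa)/2$-cocoercive.

By a *problem* we mean $C$, $A$ and $\kappa$-strict pseudo-contractions $S_1,\dots,S_N$ on $C$, with fixed point sets $F(S_i)$, such that
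$$F:=\Omega\cap\bigcap_{i=1}^N F(S_i)\neq\emptyset .$$

Building on Korpelevich [14], Nadezhkina and Takahashi [16], and Acedo and Xu [1], Ceng, Petruşel, Lee and Wong [7] proposed two algorithms for finding a point of $F$. Each iteration begins with

$$y_n=P_C(x_n-\lambda_nAx_n),\qquad t_n=P_C(x_n-\lambda_nAy_n).\tag{1.1}$$

The parallel and the cyclic algorithm then continue, respectively, with

$$x_{n+1}=\alpha_nt_n+(1-\alpha_n)\sum_{i=1}^N\omega_i^{(n)}S_it_n,\qquad x_{n+1}=\alpha_nt_n+(1-\alpha_n)S_{[n]}t_n .\tag{1.2}$$

Here the weights $\omega_i^{(n)}$ are positive with sum $1$, and $[n]$ runs cyclically through $1,\dots,N$.

**Theorem 1.1** [7, Theorems 3.1 and 4.1]. *Suppose that $\{\lambda_n\}$ and $\{\alpha_n\}$ lie in compact subsets of $(0,1/k)$ and $(\kappa,1)$, and that the weights are bounded away from zero. Then both algorithms converge weakly to points of $F$.*

The lower bound on the weights is not written in [7, Theorem 3.1], but Step 4 of its proof uses it.

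Iterations of this kind need not converge in norm. The classical examples are due to Genel and Lindenstrauss [9], Baillon [2], Güler [10] and Hundal [11]. For recent ones, see Bauschke and Tung [5] and Bùi, Luo and Wang [6].

Failure often passes from one method to another. Bauschke, Matoušková and Reich [4] carried Hundal's example over to averaged projections. The almost-orbit technique of Passty [17] and of Miyadera and Kobayasi [15] gives general transfer principles. For instance, Contreras and Peypouquet [8] showed that all forward-backward step size sequences in $\ell^2\setminus\ell^1$ lead to the same answer regarding strong convergence from every initial point. Kopecká and Paszkiewicz [13] showed that norm convergence can depend on the order of projections, but their orders leave a subspace unused for arbitrarily long stretches.

These results suggest that, under the hypotheses of Theorem 1.1, norm convergence is a property of the problem alone. We test this by asking:

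*For a fixed problem, what can be the set of parameters for which (1.1)–(1.2) converges in norm from every starting point?*

Both algorithms are instances of the *scheme* consisting of (1.1) and

$$x_{n+1}=t_n-\sum_{i=1}^N\mu_{n,i}\,(t_n-S_it_n),\qquad \mu_{n,i}\ge0 .\tag{1.3}$$

**Definition 1.2.** A scheme is *admissible* if there are $0<a\le b<1/k$, $\bar\mu<1-\kappa$, $\delta>0$ and an integer $p\ge1$ such that, for all $n$ and $i$,
$$a\le\lambda_n\le b,\qquad \sum_{l=1}^N\mu_{n,l}\le\bar\mu,\qquad \sum_{l=n}^{n+p-1}\mu_{l,i}\ge\delta .$$
An admissible scheme is

(i) *balanced with ratio* $w\in(0,\infty)^N$ if $\sup_n\big|\sum_{l<n}(\mu_{l,i}-w_i\lambda_l)\big|<\infty$ for each $i$;

(ii) *strong* if $\{x_n\}$ converges in norm for every $x_0\in C$.

The algorithms of Theorem 1.1 are admissible, and admissible schemes with periodic parameters are balanced. For constant parameters the ratios are

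$$w_i=\frac{(1-\alpha)\omega_i}{\lambda}\ \text{ (parallel)},\qquad w_i=\frac{1-\alpha}{N\lambda}\ \text{ (cyclic)}.\tag{1.4}$$

In Section 3 we prove a transfer principle of the kind recalled above. It attaches to each problem a set $G\subset(0,\infty)^N$ such that a balanced scheme is strong exactly when its ratio lies in $G$. If $H$ is separable, then $G$ is a $G_\delta$ set.

Our main result, Theorem 4.1, says that there is no other restriction: every $G_\delta$ set occurs. It also yields the corresponding classification for convex combinations of firmly nonexpansive mappings (Corollary 4.3). We know of no earlier example in which the outcome depends on constant positive weights.

Section 5 shows that convergence of the parameters cannot replace balance. It also shows that the dependence on $w_i$ disappears when $S_i$ is of gradient type.

**Notation.**

1. $B_i=I-S_i$ and $c=(1-\kappa)/2$. Thus $B_i$ is $c$-cocoercive and $1/c$-Lipschitz, and $\bar\mu<2c$.
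2. $d(x,F)$ is the distance from $x$ to the closed convex set $F$, and $\xi_\pm=\max(\pm\xi,0)$.
3. $K$ is a constant that may change from line to line. It depends only on $k,\kappa,N$ and the stated bounds on the parameters, and never on starting points.

## 2. Preliminaries

The first lemma is the usual extragradient estimate, written for an arbitrary test point.

**Lemma 2.1.** *In (1.1) we have $\|t_n-y_n\|\le\lambda_nk\|x_n-y_n\|$, and for all $z\in C$,*
$$\|t_n-z\|^2\le\|x_n-z\|^2-(1-\lambda_n^2k^2)\|x_n-y_n\|^2+2\lambda_n\langle Ay_n,z-y_n\rangle .$$

*Proof.* The first assertion holds because $P_C$ is nonexpansive. Omitting the index, the projection inequality for $t$ gives
$$\|t-z\|^2\le\|x-z\|^2-\|x-y\|^2-\|y-t\|^2+2\langle x-\lambda Ay-y,t-y\rangle+2\lambda\langle Ay,z-y\rangle .$$
Since $\langle x-\lambda Ax-y,t-y\rangle\le0$, the fourth term on the right is at most
$$2\lambda k\|x-y\|\|t-y\|\le\lambda^2k^2\|x-y\|^2+\|t-y\|^2 .\qquad∎$$

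**Lemma 2.2.** *For an admissible scheme, put $r_n=\|x_n-y_n\|+\sum_i\|B_it_n\|$. For every $u\in F$, the sequence $\|x_n-u\|$ is nonincreasing and*
$$\sum_n r_n^2\le K\big(\|x_0-u\|^2-\lim_n\|x_n-u\|^2\big).$$
*Moreover, $\{x_n\}$ converges in norm if and only if $d(x_n,F)\to0$.*

*Proof.* By (1.3) and the Cauchy–Schwarz inequality, for $z\in C$,
$$\|x_{n+1}-z\|^2\le\|t_n-z\|^2+\sum_i\mu_{n,i}\big(2\langle B_it_n,z-t_n\rangle+\bar\mu\|B_it_n\|^2\big).\tag{2.1}$$
Take $z=u$. Lemma 2.1, cocoercivity and $\langle Ay_n,u-y_n\rangle\le\langle Au,u-y_n\rangle\le0$ give
$$\|x_{n+1}-u\|^2\le\|x_n-u\|^2-(1-b^2k^2)\|x_n-y_n\|^2-(2c-\bar\mu)\sum_i\mu_{n,i}\|B_it_n\|^2 .$$
So the sums over $n$ of $\|x_n-y_n\|^2$ and of $\sum_i\mu_{n,i}\|B_it_n\|^2$ obey the asserted bound. So does the sum of $\|t_{n+1}-t_n\|^2$, because
$$\|x_n-t_n\|\le2\|x_n-y_n\|,\qquad \|x_{n+1}-t_n\|^2\le\sum_i\mu_{n,i}\|B_it_n\|^2 .$$
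Given $n$ and $i$, choose $l\in[n,n+p)$ with $\mu_{l,i}\ge\delta/p$. Then $\|B_it_n\|\le\|B_it_l\|+c^{-1}\|t_l-t_n\|$, and each $l$ is chosen at most $p$ times. Squaring and summing proves the estimate.

Since $r_n\to0$ and $\lambda_n\in[a,b]$, a norm limit of $\{x_n\}$ lies in $F$. Conversely, $\|x_m-x_n\|\le2d(x_n,F)$ for $m\ge n$. ∎

The next fact follows by differentiating $\|x-v\|^2$.

**Lemma 2.3.** *Let $M:H\to H$ be monotone and Lipschitz, let $\dot x=-Mx$, and let $v$ be a Lipschitz curve. Then*
$$\|x(T)-v(T)\|\le\|x(0)-v(0)\|+\int_0^T\|\dot v+Mv\|\,ds .$$

**Definition 2.1.** $S_i$ is of *gradient type* if $B_i$ is the restriction to $C$ of $\nabla f_i$, where $f_i:H\to\mathbb R$ is convex and $\nabla f_i$ is $1/c$-Lipschitz.

Projections, reflections and proximal mappings that leave $C$ invariant are of gradient type. Such an $f_i$ is minimal at every point of $F$.

**Lemma 2.4.** *Let $S_i$ be of gradient type, and put $\phi_i=f_i-\min f_i-\frac c2\|\nabla f_i\|^2$. Then $\phi_i\ge0$, $\phi_i=0$ on $F$, and for $t,z\in C$,*
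$$2\langle B_it,z-t\rangle+2c\|B_it\|^2\le2\phi_i(z)-2\phi_i(t)+2c\langle B_it,B_iz\rangle .$$

*Proof.* The displayed inequality is a rearrangement of
$$f_i(z)\ge f_i(t)+\langle\nabla f_i(t),z-t\rangle+\tfrac c2\|\nabla f_i(z)-\nabla f_i(t)\|^2,$$
which holds on $H$ by [3, Theorem 18.15]. Taking $t\in F$ gives $\phi_i\ge0$. ∎

## 3. The Convergence Set

We compare two trajectories by testing each against the other, in the spirit of Kobayashi's two-variable estimates [12]. By a *path* we mean a curve of one of the following two kinds.

*Discrete paths.* Given a trajectory of an admissible scheme, put $\tau_n=\sum_{l<n}\lambda_l$. Let $X$ be the piecewise affine curve with $X(\tau_n)=x_n$. For $\tau_n\le s<\tau_{n+1}$, set
$$y(s)=y_n,\quad t(s)=t_n,\quad r(s)=r_n,\quad m_i(s)=\frac{\mu_{n,i}}{\lambda_n},\quad h_{0,s}(z)=\frac{\|t_n-z\|^2-\|x_n-z\|^2}{\lambda_n}.$$

*Continuous paths.* These are used only when $C=H$ and $A$ is also $c$-cocoercive. Let $X$ solve
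$$\dot X=-AX-\sum_{i=1}^Nm_i(s)B_iX,\tag{3.1}$$
where the $m_i$ are piecewise constant and lie between two positive constants. Set $y=t=X$ and
$$r=\|AX\|+\sum_i\|B_iX\|,\qquad h_{0,s}(z)=2\langle AX(s),z-X(s)\rangle .$$

In both cases we call $m_1,\dots,m_N$ the *rates*, put $m_0=1$, and define
$$h_{i,s}(z)=2\langle B_it(s),z-t(s)\rangle+2c\|B_it(s)\|^2\qquad(1\le i\le N),$$
$$\rho=\lim_{s\to\infty}d(X(s),F),\qquad \Delta^2=\inf_{u\in F}\Big(\|X(0)-u\|^2-\lim_{s\to\infty}\|X(s)-u\|^2\Big).$$
Note that $\Delta\le d(X(0),F)$. As in Lemma 2.2, a path converges in norm if and only if $\rho=0$.

**Lemma 3.1.** *Every path has the following properties.*

(i) *$m_i\le K$. There are $P,\delta>0$ with $\int_Um_i\ge\delta$ for every interval $U\subset[0,\infty)$ of length $P$.*

(ii) *$h_{0,s}(z)\le2\langle Ay(s),z-y(s)\rangle$ for $z\in C$.*

(iii) *Each $h_{i,s}$ is affine, with $\|\nabla h_{i,s}\|\le Kr(s)$ and $|h_{i,s}(X(s))|\le Kr(s)^2$. Also $\|\dot X\|+\|X-y\|+\|X-t\|\le Kr$.*

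(iv) *For every continuous curve $Y$ in $C$ and every $T>0$,*
$$\int_0^T2\langle\dot X,X-Y\rangle\,ds\le\sum_{i=0}^N\int_0^Tm_i(s)\,h_{i,s}(Y(s))\,ds .$$

(v) *$r(s)\to0$. For fixed $W>0$, the function $R(s)=\sup_{|s'-s|\le W}r(s')$ satisfies $\int_0^\infty R^2\le K\Delta^2$, where $K$ may depend on $W$.*

*Proof.* For a discrete path, (i) holds with $P=(p+1)b$, and (ii), (iii) and (v) follow from Lemmas 2.1 and 2.2. To prove (iv), let $\bar x_n=(x_n+x_{n+1})/2$. By (2.1), on $(\tau_n,\tau_{n+1})$ we have
$$2\langle\dot X,\bar x_n-z\rangle=\frac{\|x_{n+1}-z\|^2-\|x_n-z\|^2}{\lambda_n}\le\sum_{i=0}^Nm_ih_{i,s}(z).$$
Put $z=Y(s)$ and integrate. The remaining term is nonpositive, since for $s\in[\tau_n,\tau_{n+1}]$,
$$\int_{\tau_n}^s2\langle\dot X,X-\bar x_n\rangle=\|X(s)-\bar x_n\|^2-\|x_n-\bar x_n\|^2\le0 .$$

For a continuous path, (i)–(iv) are immediate. Cocoercivity gives $\frac d{ds}\|X-u\|^2\le-r^2/K$ for $u\in F$, so $\int r^2\le K\Delta^2$. Also $|\dot r|\le Kr$ almost everywhere, so $R\le Kr$. These two facts give (v). ∎

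**Lemma 3.2.** *Let $X$ and $X'$ be paths, with primes marking the quantities of $X'$, and let $L>0$. Suppose that each $i\in\{1,\dots,N\}$ satisfies one of the following conditions:*

(a) *$\big|\int_0^T(m_i-m_i')\big|\le L$ for all $T$;*

(b) *$S_i$ is of gradient type, and $\int_Um_i\le\frac32\int_{U'}m'_i$ for all intervals $U,U'$ of length $L$.*

*Then, with $K$ depending also on $L$,*
$$(\rho-\rho')^2\le\|X(0)-X'(0)\|^2+K\Delta(\Delta+\Delta')+\tfrac12\Delta'^2 .\tag{3.2}$$

*Proof.* Choose $P,\delta$ valid for both paths. Replacing $L$ by a multiple, assume $L\ge P$. Take $W\ge\max\{L,\,P(L/\delta+1)\}$. By Lemma 3.1(v), $\int_0^\infty RR'\le K\Delta\Delta'$. Adding the two instances of Lemma 3.1(iv) gives
$$\|X(T)-X'(T)\|^2\le\|X(0)-X'(0)\|^2+\sum_{i=0}^N\Phi_i(T),\tag{3.3}$$
where
$$\Phi_i(T)=\int_0^T\big(m_ih_{i,s}(X'(s))+m_i'h'_{i,s}(X(s))\big)\,ds .$$

**Step 1.** *For $0\le i\le N$ and $|s-s'|\le W$,*
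$$h_{i,s}(X'(s))+h'_{i,s'}(X(s'))\le KR(s)R'(s).\tag{3.4}$$

At times within $W$ of $s$, the points $X,y,t$ lie within $KR(s)$ of $X(s)$, and the slope of $h_i$ is at most $KR(s)$. The same holds with primes. So moving the argument of $h_i$ among such points of the primed path costs at most $KR(s)R'(s)$, and symmetrically for $h_i'$. It remains to observe that monotonicity and cocoercivity give
$$h_{0,s}(y'(s'))+h'_{0,s'}(y(s))\le0,$$
$$h_{i,s}(t'(s'))+h'_{i,s'}(t(s))\le4c\langle B_it(s),B_it'(s')\rangle\qquad(i\ge1).$$

**Step 2.** *If $i=0$ or $i$ satisfies* (a), *then $\limsup_T\Phi_i(T)\le K\Delta\Delta'$.*

Let $V(s)=\int_0^sm_i$ and $\sigma(\xi)=\min\{s:V(s)\ge\xi\}$, and define $V',\sigma'$ likewise. Since $|V-V'|\le L$, Lemma 3.1(i) gives $|\sigma-\sigma'|\le W$. Changing variables,
$$\Phi_i(T)=\int_0^{V(T)}h_{i,\sigma(\xi)}\big(X'(\sigma(\xi))\big)\,d\xi+\int_0^{V'(T)}h'_{i,\sigma'(\xi)}\big(X(\sigma'(\xi))\big)\,d\xi .$$
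By (3.4), the common range of integration contributes at most
$$K\int_0^\infty (RR')(\sigma(\xi))\,d\xi=K\int_0^\infty m_iRR'\le K\Delta\Delta' .$$
The remaining range has length at most $L$. Its integrand tends to $0$ as $T\to\infty$, by Lemma 3.1(iii),(v) and the boundedness of both paths.

**Step 3.** *Let $\mathcal I$ be the set of indices satisfying* (b). *If $T$ is a multiple of $L$, then*
$$\sum_{i\in\mathcal I}\Phi_i(T)\le K\Delta(\Delta+\Delta')+\tfrac12\Delta'^2 .$$

For $u\in F$ we have $h_{i,s}(u)\le0$ for all $i$. By Lemma 2.4, $h_{i,s}(u)\le-2\phi_i(t(s))$ for $i\in\mathcal I$. Lemma 3.1(iv) with $Y\equiv u$ therefore gives
$$2\sum_{i\in\mathcal I}\int_0^\infty m_i\,\phi_i(t(s))\,ds\le\Delta^2,\tag{3.5}$$
and similarly with primes.

Split $[0,T]$ into intervals $U$ of length $L$. Let $\varphi$ and $\varphi'$ be the minima of $\phi_i\circ t$ and $\phi_i\circ t'$ on $U$. Move the arguments to minimizing points, as in Step 1, and apply Lemma 2.4. For $s\in U$ this gives
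$$h_{i,s}(X'(s))\le2\varphi'+KRR',\qquad h'_{i,s}(X(s))\le2\varphi-2\phi_i(t'(s))+KRR' .$$
By (b), $2\varphi'\int_Um_i\le3\int_Um_i'\phi_i(t')$. By Lemma 3.1(i), $2\varphi\int_Um_i'\le K\int_Um_i\phi_i(t)$. Hence $U$ contributes at most
$$K\int_URR'+\int_Um_i'\phi_i(t')+K\int_Um_i\phi_i(t).$$
Summing and using (3.5) proves Step 3.

Finally, let $T\to\infty$ through multiples of $L$ in (3.3), and use that $d(\cdot,F)$ is $1$-Lipschitz. ∎

**Lemma 3.3.** *Let $X$ be a path with $\rho>0$. Let $m_i'$ be the rates of an admissible scheme or of an equation (3.1). Suppose that $m_i(T+\cdot)$ and $m_i'$ satisfy the hypothesis of Lemma 3.2 for all $T$, with $L$ independent of $T$. Then that scheme or equation fails to converge in norm on a nonempty relatively open set of starting points in $C$.*

*Proof.* Restart $X$ at time $T$, taking $T=\tau_n$ if $X$ is discrete. The restarted path has the same $\rho$ and the same parameter bounds. As $T\to\infty$, its $\Delta$ tends to $0$, and $d(X(T),F)\to\rho$.

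If $\|X'(0)-X(T)\|<\rho/10$, then $\Delta'\le1.1\rho+o(1)$. So (3.2) gives $(\rho-\rho')^2\le0.62\rho^2+o(1)$, uniformly in $X'(0)$. For large $T$ this forces $\rho'>0$. ∎

**Theorem 3.1.** *For every problem there is a set $G\subset(0,\infty)^N$ with the following properties.*

(i) *A balanced scheme with ratio $w$ is strong if and only if $w\in G$.*

(ii) *If $C=H$ and $A$ is $c$-cocoercive, then $w\in G$ if and only if every solution of $\dot x=-(A+\sum_iw_iB_i)x$ converges in norm.*

(iii) *If $H$ is separable, then $G$ is a $G_\delta$ set.*

*Proof.* Let $\mathcal P_w$ be the admissible scheme with the constant parameters
$$\lambda=\Big(2k+c^{-1}\sum_iw_i\Big)^{-1},\qquad \mu_i=\lambda w_i .$$
Let $G$ be the set of $w$ for which $\mathcal P_w$ is strong.

For a balanced scheme with ratio $w$, the integrals of $m_i-w_i$ over intervals are uniformly bounded. For the equation in (ii) they vanish. So Lemma 3.3 applies through (a) to any two of these, in both directions. This proves (i) and (ii).

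Let $\{v_l\}$ be dense in $C$, and let $x_n(w,v)$ be the $n$th iterate of $\mathcal P_w$ from $v$. If $w\notin G$, then Lemma 3.3 shows that $\mathcal P_w$ fails from some $v_l$. By Lemma 2.2,
$$G=\bigcap_{l,m\ge1}\ \bigcup_{n\ge0}\ \{w:\ d(x_n(w,v_l),F)<1/m\}.$$
Each $x_n(\cdot,v_l)$ is continuous, so (iii) follows. ∎

We call $G$ the *convergence set* of the problem.

## 4. Prescribed Convergence Sets

Our examples move a unit vector along an orthonormal sequence $e_1,e_2,\dots$ with little loss of norm. To each $e_j$ we attach a linear system which, depending on $w$, either lets the vector pass or absorbs it.

The first lemma supplies the motion. Its idea, turning a vector by many small steps on separated time scales, goes back to [2, 9, 11].

**Lemma 4.1.** *Let $0<\varepsilon<1$. There are $T\ge1$ and a convex function $g:\mathbb R^2\to[0,\infty)$, with $g(0)=0$ and $1$-Lipschitz gradient, such that:*

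(i) *$\nabla g(0,b)=0$ for $b\ge0$, and $\langle\nabla g(a,b),(a,b)\rangle\ge\frac12b_-^2$ for all $(a,b)$;*

(ii) *the solution $\xi=(a,b)$ of $\dot\xi=-\nabla g(\xi)$ with $\xi(0)=(1,0)$ satisfies $\|\xi\|\le1$, $a\geq0$, $\dot a\le0$ and $\|\xi(T)-(0,1)\|\le\varepsilon$.*

*Proof.* Choose $m$ so that $\vartheta=\pi/(2m)$ satisfies $1-\cos^m\vartheta\le\varepsilon/2$. Put $\Theta=\log(4m/\varepsilon)$. For $0\le l\le m$, let
$$u_l=(\cos l\vartheta,\sin l\vartheta),\qquad n_l=(\sin l\vartheta,-\cos l\vartheta).$$
Take $\gamma_0=1/2$ and $\gamma_{l+1}=\gamma_l\varepsilon/(8m\Theta)$, so that $\gamma_{l+1}\le\gamma_l/2$. Define
$$g(\xi)=\frac12\sum_{l=0}^m\gamma_l\langle n_l,\xi\rangle_+^2 .$$
Its gradient is $1$-Lipschitz, and (i) follows from $\langle\nabla g(\xi),\xi\rangle=2g(\xi)$ and $n_0=(0,-1)$.

Along the solution, $\|\xi\|$ and $a$ are nonincreasing and $b$ is nondecreasing. The half-line $\{0\}\times[0,\infty)$ consists of equilibria, so $a$ stays positive.

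For $1\le l\le m$ and $0\le s\le\Theta/\gamma_l$, consider
$$v_l(s)=(\cos\vartheta)^{l-1}\big(\cos\vartheta\;u_l+e^{-\gamma_ls}\sin\vartheta\;n_l\big).$$
This curve starts at $(\cos\vartheta)^{l-1}u_{l-1}$ and ends within $\varepsilon/(4m)$ of $(\cos\vartheta)^lu_l$. It follows the negative gradient of the $l$th term of $g$ exactly. Its polar angle lies in $[(l-1)\vartheta,l\vartheta]$, so the earlier terms vanish on it. The later terms contribute at most $2\gamma_{l+1}\Theta/\gamma_l=\varepsilon/(4m)$ to the integral in Lemma 2.3.

Applying that lemma $m$ times, with $T=\sum_{l\ge1}\Theta/\gamma_l$, gives $\|\xi(T)-(\cos\vartheta)^mu_m\|\le\varepsilon/2$. ∎

The second lemma supplies the dependence on $w$. It uses the standard representation of a polynomial by a matrix with affine entries; compare [18].

**Lemma 4.2.** *Let $E,Q\subset\mathbb R^N$ be disjoint compact sets, and let $\varepsilon,M>0$. There are a Euclidean space $Z$, a vector $q\in Z$, a symmetric positive definite matrix $\Gamma$ and skew matrices $J_0,\dots,J_N$ such that, with*
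$$\Lambda(w)=\Gamma+J_0+\sum_iw_iJ_i,\qquad \psi(w)=\langle q,\Lambda(w)^{-1}q\rangle,$$
*we have $0\le\psi<\varepsilon$ on $E$ and $\psi>M$ on $Q$.*

*Proof.* By the Weierstrass theorem there is a polynomial $\pi$ with $\pi^2<\varepsilon$ on $E$ and $\pi^2>M$ on $Q$. Let $\mathbf p\in\mathbb R^d$ be its coefficient vector, with coordinates indexed by the multi-indices $\nu$ of order at most $\deg\pi$.

For each $\nu\ne0$, fix $i(\nu)$ with $\nu_{i(\nu)}>0$, and let $\nu^-$ be obtained by lowering that entry by one. Define
$$(D(w)\xi)_0=\xi_0,\qquad (D(w)\xi)_\nu=\xi_\nu-w_{i(\nu)}\xi_{\nu^-}.$$
The matrix $D(w)$ is affine in $w$ and unitriangular. If $\mathbf e$ is the coordinate vector with index $0$, then $D(w)^{-1}\mathbf e=(w^\nu)_\nu$.

On $Z=\mathbb R^d\times\mathbb R^d$, put
$$\Lambda^0(w)=\begin{pmatrix}\mathbf p\mathbf p^{\top}&-D(w)^{\top}\\ D(w)&0\end{pmatrix},\qquad q=(0,\mathbf e).$$
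The matrix $\Lambda^0(w)$ is invertible for every $w$. If $\Lambda^0(w)(\xi,\zeta)=q$, then $\xi=(w^\nu)_\nu$ and
$$\langle q,(\xi,\zeta)\rangle=\langle D\xi,\zeta\rangle=\langle\xi,\mathbf p\mathbf p^\top\xi\rangle=\pi(w)^2 .$$
By compactness, $\Lambda=\Lambda^0+\gamma I$ has the required properties for small $\gamma>0$. ∎

**Proposition 4.3.** *For $j\ge1$, let $E_j$ and $Q_j$ be disjoint compact subsets of $[0,\infty)^N$. There are a separable Hilbert space $H$, orthonormal vectors $e_j$, times $\theta_j\ge1$ and firmly nonexpansive mappings $B_0,\dots,B_N:H\to H$ with the following properties. Each $B_i$ has $0$ as its only zero, and $B_1,\dots,B_N$ are linear. Moreover, with $M_w=B_0+\sum_iw_iB_i$:*

(i) *if $w\in E_j$, the solution of $\dot x=-M_wx$ with $x(0)=e_j$ satisfies $\|x(\theta_j)-e_{j+1}\|\le2^{-j-1}$;*

(ii) *if $w\in Q_j$ for infinitely many $j$, every solution of $\dot x=-M_wx$ tends to $0$ in norm.*

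*Proof.* **Step 1.** *Choice of constants.*

Put $\varepsilon_j=2^{-j-4}$, and let $g_j,T_j$ be given by Lemma 4.1 for $\varepsilon_j$. Use Lemma 4.2 to obtain $Z_j,q_j,\Gamma_j,\Lambda_j,\psi_j$ with
$$\psi_j\le\varepsilon_j/T_j\ \text{ on }E_j,\qquad \psi_j\ge j^2\ \text{ on }Q_j .$$
Let $\gamma_j$ be the least eigenvalue of $\Gamma_j$. Choose $\nu_j>0$ so that
$$\nu_j\|\Lambda_j(w)^{-1}q_j\|\le\varepsilon_j\ \ (w\in E_j),\qquad j^2\nu_j^2\le\gamma_j .\tag{4.1}$$

On $H_j=\mathbb R\oplus Z_j$, define
$$L_j(w)(a,z)=\big(-\nu_j\langle q_j,z\rangle,\ \nu_jaq_j+\Lambda_j(w)z\big).$$
Then $L_j(w)=L_{j,0}+\sum_iw_iL_{j,i}$ with each $L_{j,i}$ monotone, and
$$\langle L_j(w)(a,z),(a,z)\rangle=\langle\Gamma_jz,z\rangle .$$
Let $\ell_j=\max_i\|L_{j,i}\|$ and $|w|=1+\sum_iw_i$. Let $W_j\ge1$ bound $|w|$ on $E_j\cup Q_j$.

Now choose $\eta_1,\eta_2,\ldots>0$ in turn, writing
$$\beta_j=\nu_j^2\eta_j,\qquad \sigma_j=\eta_j^{3/2}.$$
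We require
$$\beta_j\le2^{-j-1},\qquad(\ell_j\eta_j+\sigma_j)^2\le\sigma_j/2,\qquad 2W_j\sigma_jT_j\le\varepsilon_j\beta_j,\tag{4.2}$$
and, for $j\ge2$,
$$\begin{gathered}\sigma_j\le\sigma_{j-1},\qquad j^2\beta_j\le\min(\sigma_{j-1},\beta_{j-1}),\\ \big(\beta_j+W_{j-1}(\ell_j\eta_j+\sigma_j)\big)T_{j-1}\le\varepsilon_{j-1}\beta_{j-1}.\end{gathered}\tag{4.3}$$
Each condition holds once $\eta_j$ is small enough.

**Step 2.** *The mappings.*

Let $H=\bigoplus_jH_j$, and write its elements as $x=(x^j)_j$ with $x^j=(a_j,z_j)$. Let $e_j=(1,0)\in H_j$. Define
$$f(x)=\sum_j\beta_jg_j(a_j,a_{j+1}),\qquad \widetilde B_i=\bigoplus_j(\eta_jL_{j,i}+\sigma_jI),$$
$$B_0=\nabla f+\widetilde B_0,\qquad B_i=\widetilde B_i\quad(1\le i\le N).$$

The function $f$ is convex and $\nabla f$ is $\frac12$-Lipschitz, so $\nabla f$ is $2$-cocoercive by the Baillon–Haddad theorem [3, Corollary 18.17]. By (4.2),
$$\langle\widetilde B_ix,x\rangle\ge\sum_j\sigma_j\|x^j\|^2\ge2\|\widetilde B_ix\|^2 .$$
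A sum of two $2$-cocoercive mappings is $1$-cocoercive, so every $B_i$ is firmly nonexpansive. Also $B_i0=0$, and $\langle B_ix,x\rangle>0$ for $x\ne0$. Finally,
$$M_w=\nabla f+\bigoplus_j\big(\eta_jL_j(w)+|w|\sigma_jI\big).$$

**Step 3.** *Proof of* (i).

Let $w\in E_j$ and $\theta_j=T_j/\beta_j$. Put $\zeta=-\nu_j\Lambda_j(w)^{-1}q_j\in Z_j$. Then $\|\zeta\|\le\varepsilon_j$ and
$$L_j(w)(e_j+\zeta)=\nu_j^2\psi_j(w)\,e_j .$$
With $(a,b)$ the solution in Lemma 4.1(ii) for $g_j$, set
$$v(s)=a(\beta_js)(e_j+\zeta)+b(\beta_js)\,e_{j+1},\qquad0\le s\le\theta_j .$$

By Lemma 4.1(i), only $g_j$ and $g_{j+1}$ contribute to $\nabla f(v)$. The contribution of $g_j$ cancels the $e_j$ and $e_{j+1}$ components of $\dot v$. Thus $\dot v+M_wv$ is the sum of four terms:

1. $\beta_j\dot a\,\zeta$;
2. $\beta_j\psi_j(w)\,a\,e_j$;
3. $|w|\sigma_j\,a\,(e_j+\zeta)$;
4. the contributions of $g_{j+1}$ and of the linear part on $H_{j+1}$, of total norm at most $\beta_{j+1}+W_j(\ell_{j+1}\eta_{j+1}+\sigma_{j+1})$.

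The norm of each term has integral at most $\varepsilon_j$ over $[0,\theta_j]$. For the first this follows from the monotonicity of $a$, for the second from the bound on $\psi_j$, and for the others from (4.2) and (4.3).

Moreover, $\|v(0)-e_j\|\le\varepsilon_j$ and $\|v(\theta_j)-e_{j+1}\|\le2\varepsilon_j$. Lemma 2.3 gives $\|x(\theta_j)-e_{j+1}\|\le7\varepsilon_j\le2^{-j-1}$.

**Step 4.** *Proof of* (ii).

Let $x$ be a solution and $D=\|x(0)\|$. Then $\|x(s)\|$ is nonincreasing and $\int_0^\infty\langle M_wx,x\rangle\le D^2/2$.

Fix $j\ge2$ with $w\in Q_j$. Write $\mathbf m[\cdot]$ for the mean over $[0,\tau]$, where $\tau=1/(j\beta_j)$. By Lemma 4.1(i),
$$\langle M_wx,x\rangle\ge\sigma_{j-1}\sum_{l<j}\|x^l\|^2+\tfrac12\beta_{j-1}(a_j)_-^2+\eta_j\langle\Gamma_jz_j,z_j\rangle .$$
The left side has mean at most $D^2j\beta_j/2$. With (4.1) and (4.3), this yields
$$\mathbf m[\langle\Gamma_jz_j,z_j\rangle]\le D^2j\nu_j^2,\tag{4.4}$$
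$$\mathbf m\Big[\sum_{l<j}\|x^l\|^2\Big]\le\frac{D^2}j,\qquad \mathbf m[(a_j)_-^2]\le\frac{D^2}j,\qquad \mathbf m[\|z_j\|^2]\le\frac{D^2}j .\tag{4.5}$$

Next we estimate $a_j$. Write $\Lambda=\Lambda_j(w)$. The nonlinear term does not act on $Z_j$, so
$$\dot z_j=-\eta_j(\nu_ja_jq_j+\Lambda z_j)-|w|\sigma_jz_j .$$
Taking means and using (4.2), we get
$$\nu_j\mathbf m[a_j]\,q_j+\Lambda\,\mathbf m[z_j]=\chi,\qquad \|\chi\|\le\frac{2D}{\eta_j\tau}+\frac{W_j\sigma_jD}{\eta_j}\le3Dj\nu_j^2 .\tag{4.6}$$

Use the norm given by $\|z\|_\Gamma^2=\langle\Gamma_jz,z\rangle=\langle\Lambda z,z\rangle$. Then $\|\Lambda^{-1}q_j\|_\Gamma^2=\psi_j(w)\ge j^2$. Also, by (4.1),
$$\|\Lambda^{-1}\chi\|_\Gamma\le\gamma_j^{-1/2}\|\chi\|\le3D\nu_j .$$
Apply $\Lambda^{-1}$ to (4.6), and use (4.4) with Jensen's inequality:
$$j\nu_j\,|\mathbf m[a_j]|\le\|\mathbf m[z_j]\|_\Gamma+3D\nu_j\le4D\nu_j\sqrt j .$$
Since $|a_j|=a_j+2(a_j)_-$, it follows from (4.5) that
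$$\mathbf m[|a_j|]\le6D/\sqrt j .\tag{4.7}$$

Finally, let $\Pi_j$ be the projection onto $\bigoplus_{l>j}H_l$. Every term of $\langle M_wx,\Pi_jx\rangle$ is nonnegative except possibly the one coming from $g_j$, which is at least $-\beta_jD^2$. Hence
$$\|\Pi_jx(s)\|^2\le\|\Pi_jx(0)\|^2+2D^2/j\qquad(0\le s\le\tau).$$
Together with (4.5) and (4.7), this gives
$$\lim_{s\to\infty}\|x(s)\|\le\mathbf m[\|x\|]\le\|\Pi_jx(0)\|+10D/\sqrt j .$$
The right side tends to $0$ as $j\to\infty$ through the indices with $w\in Q_j$. ∎

**Theorem 4.1.** *Let $N\ge1$ and $G\subset(0,\infty)^N$. The following are equivalent.*

(i) *$G$ is the convergence set of a problem in a separable Hilbert space.*

(ii) *$G$ is a $G_\delta$ set.*

(iii) *$G$ is the convergence set of a problem with $C=H=\ell^2$ and $F=\{0\}$, in which $A,S_1,\dots,S_N$ are firmly nonexpansive and $S_1,\dots,S_N$ are linear.*

*If nonseparable spaces are allowed, every subset of $(0,\infty)^N$ is a convergence set.*

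*Proof.* Clearly (iii) implies (i), and (i) implies (ii) by Theorem 3.1.

Given mappings as in Proposition 4.3, put $C=H$, $A=B_0$ and $S_i=I-B_i$. These are firmly nonexpansive, so we may take $k=1$ and $\kappa=0$, and $F=\{0\}$. By Theorem 3.1(ii), $w$ is in the convergence set exactly when all solutions of $\dot x=-M_wx$ tend to $0$.

First let $E\subset(0,\infty)^N$ be compact, possibly empty. Take
$$E_j=E,\qquad Q_j=\{w\in[0,j]^N:\ d(w,E)\ge1/j\}.$$
If $w\notin E$, Proposition 4.3(ii) applies. If $w\in E$, apply Proposition 4.3(i) repeatedly, using that the flow is nonexpansive. The solution from $e_1$ is then within $1/2$ of $e_{j+1}$ at time $\theta_1+\dots+\theta_j$, so it does not tend to $0$. Thus the convergence set is the complement of $E$.

Now write $(0,\infty)^N\setminus G$ as the union of a nonempty family of compact sets, and form the Hilbert direct sum of the corresponding problems. The summands fix or annihilate $0$ and are firmly nonexpansive, so the direct sums are well defined and firmly nonexpansive.

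The flow acts componentwise and does not increase the norm of any component. Each vector has countably many nonzero components. By dominated convergence, all solutions tend to $0$ if and only if this is true in every summand. So the convergence set of the sum is $G$.

If $G$ is a $G_\delta$ set, the family can be taken countable, which gives (iii). For arbitrary $G$, use singletons. ∎

Formula (1.4) gives the following consequences.

**Corollary 4.1.** *There is a problem in $\ell^2$ with $N=1$, $k=1$ and $\kappa=0$ for which (1.1)–(1.2), with $\alpha_n\equiv1/2$ and $\lambda_n\equiv\lambda\in(0,1)$, is strong if and only if $\lambda$ is irrational. No problem in a separable space has this property with "rational" in place of "irrational".*

*Proof.* Take for $G$ the positive irrationals. By Baire's theorem, the rationals in an interval do not form a $G_\delta$ set. ∎

**Corollary 4.2.** *Let $N\ge2$, and consider only constant admissible parameters. There are problems in $\ell^2$ of each of the following kinds.*

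(i) *The cyclic algorithm is always strong, and the parallel algorithm is never strong unless its weights are equal.*

(ii) *The cyclic algorithm is never strong, and the parallel algorithm is always strong unless its weights are equal.*

*Proof.* Take for $G$ the diagonal and its complement. ∎

By (1.4) and Theorem 3.1, the exception for equal weights cannot be removed.

**Corollary 4.3.** *Let $N\ge2$, and let $V$ be a subset of the simplex of positive weight vectors $\omega$. Then $V$ is a $G_\delta$ set if and only if there are firmly nonexpansive $S_1,\dots,S_N:\ell^2\to\ell^2$, with a common fixed point, such that the iterates of $\sum_i\omega_iS_i$ converge in norm from every point exactly when $\omega\in V$.*

*Proof.* This iteration is the scheme with $A=0$, $\lambda_n\equiv1/2$, the nonexpansive mappings $2S_i-I$, and $\mu_{n,i}=\omega_i/2$. Its ratio is $\omega$, so $V$ is a $G_\delta$ set by Theorem 3.1.

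Conversely, apply Theorem 4.1 with $N-1$ in place of $N$ to
$$G=\{(\omega_2/\omega_1,\dots,\omega_N/\omega_1):\omega\in V\}.$$
It gives firmly nonexpansive $B_0,\dots,B_{N-1}$, and we put $S_i=I-B_{i-1}$. By Theorem 3.1(ii), the iteration is strong exactly when all solutions of $\dot x=-2\sum_i\omega_iB_{i-1}x$ converge. After rescaling time, this says that $(\omega_2/\omega_1,\dots,\omega_N/\omega_1)\in G$. ∎

## 5. Variable Parameters

Theorem 1.1 does not require balance. The next result shows that the convergence set does not control unbalanced schemes, even when their parameters converge monotonically.

**Theorem 5.1.** *For each $N\ge1$ there is a problem in $\ell^2$, with $k=1$ and $\kappa=0$, such that:*

(i) *every balanced scheme is strong;*

(ii) *for $\lambda_n\equiv1/2$, equal weights and some nondecreasing sequence $\{\alpha_n\}\subset[1/2,3/4]$ with limit $3/4$, neither the parallel nor the cyclic algorithm is strong.*

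*Proof.* Put $w^*=\frac1{2N}(1,\dots,1)$ and $w^{(j)}=(1+1/j)w^*$. Apply Proposition 4.3 with
$$E_j=\{w^{(j)}\},\qquad Q_j=\{w\in[0,j]^N:\ \|w-w^{(j)}\|\ge\|w^*\|/j\},$$
and form the problem as in Theorem 4.1. Every $w\in(0,\infty)^N$, including $w^*$, lies in all but finitely many $Q_j$. This proves (i).

Fix $j_0$. Let $m(s)$ take the values $w^{(j_0)},w^{(j_0+1)},\dots$ on consecutive intervals of lengths $\theta_{j_0},\theta_{j_0+1},\dots$. Let $X$ solve (3.1) with $X(0)=e_{j_0}$. Proposition 4.3(i) gives
$$\rho\ge1-2^{-j_0},\qquad \Delta^2=1-\rho^2\le2^{1-j_0}.$$

Define
$$1-\alpha_n=\int_{n/2}^{(n+1)/2}\sum_im_i(s)\,ds .$$
Then $\{\alpha_n\}$ is as in (ii). Let $X'$ be the path of either algorithm from $e_{j_0}$.

For the parallel algorithm, $\int_0^T(m_i'-m_i)$ vanishes at $T=n/2$. For the cyclic algorithm it equals
$$\sum_{l<n}(1-\alpha_l)\big(\mathbf 1_{\{[l]=i\}}-1/N\big),$$
which has absolute value at most $1/2$ by Abel summation. So condition (a) of Lemma 3.2 holds with $L=2$, and all parameter bounds are independent of $j_0$.

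Since $\Delta'\le1$, inequality (3.2) gives $(\rho-\rho')^2\le\frac12+o(1)$ as $j_0\to\infty$. Hence $\rho'>0$ for large $j_0$. ∎

The mappings $S_i$ in our examples have skew parts. Neither phenomenon can occur if they are all of gradient type, whatever $A$ may be.

**Theorem 5.2.** *Suppose that $S_i$ is of gradient type for every $i$ in a set $\mathcal I\subset\{1,\dots,N\}$.*

(i) *Membership of $w$ in $G$ does not depend on the coordinates $w_i$ with $i\in\mathcal I$.*

(ii) *If $\mathcal I=\{1,\dots,N\}$, then either every admissible scheme is strong or none is.*

*Proof.* Suppose that $w_i=w_i'$ for $i\notin\mathcal I$ and $w_i\le\frac32w_i'$ for $i\in\mathcal I$. Lemma 3.3, applied to $\mathcal P_w$ and $\mathcal P_{w'}$, shows that $w\notin G$ implies $w'\notin G$. Finitely many such steps lead from any vector to any other that agrees with it outside $\mathcal I$. This proves (i).

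For (ii), suppose that some admissible scheme is not strong. Its rates are at most $1/a$, so Lemma 3.3 with condition (b) gives $(1/a,\dots,1/a)\notin G$. By (i), $G$ is empty.

Now take any admissible scheme, with constants $P,\delta$ as in Lemma 3.1(i), and let $w_i=\delta/P$ for all $i$. Then $\mathcal P_w$ is not strong. Lemma 3.3, with condition (b) and $L=P$, shows that the given scheme is not strong either. ∎

**Remark 5.1.** Let $\mathcal I$ be a proper subset of $\{1,\dots,N\}$. In separable spaces, the $G_\delta$ property and Theorem 5.2(i) are then the only restrictions on $G$. To see this, apply Theorem 4.1 to the remaining coordinates and put $S_i=I$ for $i\in\mathcal I$.

**Remark 5.2.** Our results concern convergence from all starting points. They do not compare two schemes at one prescribed starting point, and they do not classify unbalanced schemes for general $S_i$.
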